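\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\gind}{\gamma_{\mathrm{ind}}}
\newcommand{\gmin}{\gamma_{\mathrm{min}}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Relaxation rates for models with influence]{Relaxation rates and saturation times for neighbour dependent substitution processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a DNA sequence forgets its ancestor when substitution rates depend on the neighbouring sites. For every RN model with YpR influence, we determine all the relaxation rates of the process: they are sums of eigenvalues of explicit matrices of sizes $2,5,8,\dots$ For the Jukes-Cantor model with CpG influence, they are real and we give them in closed form. The slowest rate $\gamma$ fixes a saturation time, $\log N/(4\gamma)$, after which no method can tell two homologous sequences of length $N$ from unrelated ones. Dinucleotides carry this rate as soon as transitions are at least half as fast as transversions. Finally, for every RN model, we compute the infimum of $\gamma$ over all influences. It turns out that adding substitutions can delay saturation, by any factor smaller than two, but never by a factor of two or more.
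\end{abstract}

\maketitle

\section*{Introduction}

Phylogenetic distances saturate: when two sequences diverged too long ago, their alignment looks like that of unrelated sequences. If the sites evolve independently, the time at which this happens can be read from the eigenvalues of a $4\times4$ matrix. If the sites influence their neighbours, the generator of a sequence of length $N$ has $4^N$ eigenvalues, and the slowest one might be visible only on long words.

B\'erard, Gou\'er\'e and Piau \cite{BGP} introduced a solvable class of models with influence, called RN+YpR, which contains the CpG model of Duret and Galtier \cite{DG}. Falconnet \cite{F} built phylogenetic distances for this class. In the Jukes-Cantor model with a CpG influence of intensity $r$, his formulas for the frequencies of conserved nucleotides involve three relaxation rates,
\[
4,\qquad u_\pm=6+r\pm\sqrt{4+2r+r^2}.
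\]
The smallest one is $4$ for every $r$. From this he argues heuristically that estimating a divergence time $t$ requires of the order of $\ee^{16t}$ sites.

These formulas suggest a question. What are the other relaxation rates, and is it an accident that the slowest of the three ignores the influence? In particular, can a longer word remember longer, and can additional substitutions \emph{delay} saturation? The goal of this paper is to compute all the rates, and to find exactly how much delay a YpR influence can cause.

The closest earlier results are the following. The paper \cite{BGP} shows that suitably encoded words are autonomous Markov chains, whose size grows exponentially with the length of the word. It also computes equilibrium frequencies and discusses the approach to equilibrium. The chain of encoded dinucleotides is used in \cite{F}, and the structure of the class is exploited for inference in \cite{BG}. For general models with dependent sites, Mathews and Schmidler \cite{MS} bound the posterior distribution of the divergence time. Lubetzky and Sly \cite{LS} prove that reversible Ising dynamics mix abruptly, at a time given by their spectral gap. We know of no earlier description of the whole spectrum of an RN+YpR model, nor of any study of its smallest possible gap.

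Section~\ref{s:models} recalls the models and the properties that we need. Section~\ref{s:main} states the results and ends with a plan of the proofs.

\section{Models with influence}\label{s:models}

\subsection{RN model with YpR influence (RN+YpR)}

A sequence is an element of $\{A,C,G,T\}^\Z$. The letters $A$ and $G$ are purines, of type $R$, and the letters $C$ and $T$ are pyrimidines, of type $Y$. We write $x^*$ for the other letter of the same type as $x$. The substitution $x^*\to x$ is a transition, and a substitution which changes the type is a transversion.

In the RN model, each site moves to $x$ at rate $v_x>0$ if this is a transversion, and at rate $w_x>0$ if this is a transition. The HKY model is the case $w_x=\kappa v_x$, and the F81 model is the case $\kappa=1$.

The set $\DD$ of YpR dinucleotides is a cycle
\[
CG\;-\;CA\;-\;TA\;-\;TG\;-\;CG,
\]
in which neighbours differ by one transition. An \emph{influence} assigns an additional rate $r(z,z')\geq0$ to each of the eight moves $z\to z'$ along this cycle. It is a \emph{CpG influence} if all these rates vanish except possibly $r(CG,TG)$ and $r(CG,CA)$. In the JC+CpG model, these two rates equal $r$ and $v_x=w_x=1$ for every $x$.

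\subsection{Main properties}\label{ss:prop}

The facts in this subsection come from \cite{BGP}. The process $(X(t))$ is well defined and has a unique stationary distribution $\pi$, which gives positive mass to every finite word.

Let $\rho$ be the map which merges $A$ and $G$ into $R$, and let $\eta$ be the map which merges $C$ and $T$ into $Y$. The \emph{bond} $i$ is the pair of sites $(i,i+1)$, and its state is the encoded dinucleotide
\[
Z_i=(\rho(X_i),\eta(X_{i+1}))\in\{R,C,T\}\times\{Y,A,G\}.
\]
Note that $Z_{i-1}$ and $Z_i$ determine $X_i$.

Attach to each site independent Poisson clocks, one for each of the sixteen rates. When a clock rings, perform its substitution at this site if the current sequence allows it. A YpR move changes a pyrimidine according to the purine on its right, or a purine according to the pyrimidine on its left. Hence $Z_i(t)$ is a function of $Z_i(0)$ and of the clocks at sites $i$ and $i+1$. In particular, $Z_i$ is a Markov chain with nine states, which we call the dinucleotide chain.

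Say that bond $i$ is \emph{reset} when a transversion clock towards a purine rings at site $i$, and the next transversion clock to ring at these two sites is a clock towards a pyrimidine at site $i+1$. Just after a reset, $Z_i=(R,Y)$ whatever the past. The probability that a given bond is not reset during a time $s$ decays exponentially in $s$. Running the clocks from time $-\infty$ thus yields the stationary process, in which the whole trajectory of $Z_i$ is a function of the clocks at sites $i$ and $i+1$.

\subsection{Notations}

Set $w_Y=w_C+w_T$, $w_R=w_A+w_G$, and
\[
a=v_A+v_G,\quad b=v_C+v_T,\quad v=a+b,\quad \alpha=a+w_Y,\quad \beta=b+w_R.
\]
The generator $L_0$ of one site without influence has eigenvalues $0$, $-v$, $-\alpha$ and $-\beta$, see \eqref{e:L0} below. Its spectral gap is
\[
\gind=\min(v,\alpha,\beta).
\]

Let $L$ be the generator of $X$ and $(P_t)$ its semigroup. For $n\geq2$, let $\FF_n$ be the space of functions of $(Z_1,\dots,Z_{n-1})$, that is, of
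\[
(\rho(X_1),X_2,\dots,X_{n-1},\eta(X_n)).
\]
This space has dimension $9\cdot4^{n-2}$ and is invariant under $P_t$. Every function of finitely many sites belongs to a translate of some $\FF_n$.

Let $K$ be the generator of the chain on $\DD$ which performs all the transitions, with both their rates $w$ and their rates $r$. It acts on the three-dimensional space $U$ of real functions on $\DD$ modulo constants. In $U$, we write
\[
\sigma=\1_{\{CG,CA\}},\qquad \tau=\1_{\{CG,TG\}},\qquad \chi^{xy}=\1_{\{xy\}}.
\]
We also use two linear forms on $U$:
\[
\ell(\varphi)=\sum_{y\in\{A,G\}}v_y\big(\varphi(Cy)-\varphi(Ty)\big),\qquad
\ell'(\varphi)=\sum_{x\in\{C,T\}}v_x\big(\varphi(xG)-\varphi(xA)\big).
\]

\section{Summary of main results}\label{s:main}

All the relaxation rates are built from the following operators.

\begin{defi}\label{d:M}
Let $M_0$ be the diagonal matrix with entries $0$ and $v$. For $k\geq1$, let
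\[
E_k=\R\sigma_0\oplus U_1\oplus\dots\oplus U_k\oplus\R\tau_{k+1},
\]
where $\sigma_0$ and $\tau_{k+1}$ are two extra basis vectors and $U_j=\{\varphi_j:\varphi\in U\}$ is a copy of $U$. Set $\delta_j=(j-1)\alpha+(k-j)\beta$. The operator $M_k$ on $E_k$ is defined by
\begin{align*}
M_k\sigma_0&=(b+k\beta)\sigma_0-a\tau_1,\\
M_k\varphi_j&=(v+\delta_j)\varphi_j-(K\varphi)_j-\ell(\varphi)\tau_{j+1}-\ell'(\varphi)\sigma_{j-1}\qquad(1\leq j\leq k),\\
M_k\tau_{k+1}&=(a+k\alpha)\tau_{k+1}-b\sigma_k.
\end{align*}
\end{defi}

Thus $M_k$ is a block tridiagonal matrix of size $3k+2$. Eigenvalues are always counted with their algebraic multiplicities.

\begin{theo}\label{t:spec}
In every RN+YpR model, the eigenvalues of $-L$ on $\FF_n$ are obtained as follows. Cut $\{1,\dots,n\}$ into intervals, choose an eigenvalue of $M_k$ for each interval with $k+1$ sites, and add the chosen numbers.

For the process on a circle of $N\geq3$ sites, the same rule, applied to every nonempty set of cuts, gives all the eigenvalues except two, which are $N\alpha$ and $N\beta$.
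\end{theo}

\begin{coro}\label{c:JC}
In the JC+CpG model, the eigenvalues of $M_k$ are $4k$, once, $4k+4$, repeated $k+1$ times, and
\[
4k+2+r\pm\sqrt{4+2r+r^2-2r\cos\frac{j\pi}{k+1}},\qquad 1\leq j\leq k.
\]
\end{coro}

The rates $u_\pm$ of \cite{F} are the case $k=j=1$. The whole spectrum is real, although the model is not reversible when $r>0$.

\begin{defi}
For $k\geq1$, let $\gamma_k$ be the smallest real part of an eigenvalue of $M_k$. The gap of the model is $\gamma=\inf\{v,\gamma_1,\gamma_2,\dots\}$.
\end{defi}

We shall see that this infimum is attained and positive. The next theorem gives its statistical meaning. Start from a stationary ancestor $X(0)$ and observe sites $1$ to $N$. Let $D^1_N(t)$ be the total variation distance between the law of the pair $(X(0),X(t))$ and the law of two independent stationary sequences. Define $D^2_N(t)$ likewise for a pair $(X^1(t),X^2(t))$ of sequences which evolved independently from $X(0)$.

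\begin{theo}\label{t:sat}
In every RN+YpR model, for $m\in\{1,2\}$ and $\theta>0$,
\[
\lim_{N\to\infty}D^m_N(\theta\log N)=
\begin{cases}1&\text{if }\theta<1/(2m\gamma),\\ 0&\text{if }\theta>1/(2m\gamma).\end{cases}
\]
\end{theo}

In the JC+CpG model, corollary~\ref{c:JC} gives $\gamma=4$. Hence the exponents in the lengths $\ee^{8t}$ and $\ee^{16t}$, proposed in \cite[section 2]{F} for particular estimators, cannot be improved by any method.

By theorem~\ref{t:spec} with $n=2$, the gap of the dinucleotide chain is $\min(v,\gamma_1)$. Under a mild condition, longer words do not remember longer.

\begin{theo}\label{t:di}
If $w_Y\geq b/2$ and $w_R\geq a/2$, then $\gamma=\min(v,\gamma_1)$ for every influence. The same equality holds, without any condition on the rates, whenever $\gamma<\gind$. In all cases, $\gamma_k\geq(k-1)\min(\alpha,\beta)$, so that $\gamma$ is given by finitely many of the matrices $M_k$.
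\end{theo}

For HKY models the condition reads $\kappa\geq1/2$, and transitions are usually faster than transversions in real sequences. We do not know whether the condition can be dropped. It is not needed for our last result, which says exactly how slow an influence can make the process.

\begin{defi}
For $xy\in\DD$ and $\lambda<\min(a+\alpha,b+\beta)$, set
\[
F_{xy}(\lambda)=v+w_{x^*}+w_{y^*}-\lambda-\frac{b\,v_y}{a+\alpha-\lambda}-\frac{a\,v_x}{b+\beta-\lambda}.
\]
This function decreases from $+\infty$ to $-\infty$. Let $\lambda_{xy}$ be its zero.
\end{defi}

\begin{theo}\label{t:slow}
Fix the rates $v_x$ and $w_x$. The infimum of $\gamma$ over all influences is
\[
\gmin=\min(\gind,\lambda_{CG},\lambda_{CA},\lambda_{TG},\lambda_{TA}).
\]
Furthermore:
\begin{itemize}
\item[\rm(i)] $\gmin>\gind/2$, and the constant $1/2$ is optimal, even among F81 models;
\item[\rm(ii)] $\gamma\geq\gind$ for every CpG influence.
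\end{itemize}
\end{theo}

In an HKY model with $\kappa\geq1$, one has $\gamma\leq v=\gind$. In these models, additional YpR substitutions therefore never hasten saturation, to first order. They can multiply the saturation time by any factor in $[1,2)$, since $\gamma$ depends continuously on the rates.

The mechanism is easy to describe. Take a sequence rich in $A$ and $T$, and add fast moves $CA\to CG$ and $TG\to CG$. A rare $C$ turns the $A$ on its right into a $G$. If this $C$ is later replaced by a $T$, the $G$ restores it. Each of the two sites thus keeps a copy of the other.

We prove theorem~\ref{t:spec} in section~\ref{s:spec} and corollary~\ref{c:JC} in section~\ref{s:JC}. Section~\ref{s:low} gives lower bounds on $\gamma_k$ which are uniform in the influence, and proves theorem~\ref{t:di}. Theorem~\ref{t:slow} is proved in section~\ref{s:slow} and theorem~\ref{t:sat} in section~\ref{s:sat}. The appendix works out some classical models.

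\section{Spectrum of the generator in RN+YpR models}\label{s:spec}

We look for a basis of products of one-site functions in which $L$ is block triangular. This is in the spirit of Glauber's closed equations for the correlations of the Ising chain \cite{G}. Here the basis is ordered by sets of bonds.

\subsection{A triangular form}

Write $R$ and $Y$ also for the indicator functions of the two types, and set
\[
c=(v_T\1_C-v_C\1_T)/b,\qquad g=(v_A\1_G-v_G\1_A)/a.
\]
The functions $R$, $Y$, $c$, $g$ form a basis of the functions of one site, and $c(C)-c(T)=g(G)-g(A)=1$.

Let $Wu(x)=w_{x^*}(u(x^*)-u(x))$ be the generator of the transitions. Then
\begin{equation}\label{e:one}
\begin{aligned}
L_0u&=Wu-au+\big(v_Cu(C)+v_Tu(T)\big)R&&\text{if $u$ vanishes on purines,}\\
L_0u&=Wu-bu+\big(v_Au(A)+v_Gu(G)\big)Y&&\text{if $u$ vanishes on pyrimidines.}
\end{aligned}
\end{equation}
In the first case, $Wu=-w_Yu+(w_Cu(C)+w_Tu(T))Y$, and the second case is symmetric. It follows that
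\begin{equation}\label{e:L0}
L_0R=aY-bR=-L_0Y,\qquad L_0c\in-\alpha c+\R Y,\qquad L_0g\in-\beta g+\R R.
\end{equation}

A \emph{monomial} $u_1\cdots u_n$, with letters in $\{R,Y,c,g\}$, is the function $\prod_iu_i(X_i)$. The monomials with $u_1\neq g$ and $u_n\neq c$ form a basis of $\FF_n$. Say that bond $i$ is \emph{active} in a monomial if $u_i=c$ or $u_{i+1}=g$. Sites outside $\{1,\dots,n\}$ carry the function $1=R+Y$, so only the bonds $1,\dots,n-1$ can be active.

The generator $L$ is the sum of one copy of $L_0$ for each site and one copy of the influence generator $I$ for each bond.

\begin{lemm}\label{l:tri}
The copy of $I$ at an inactive bond annihilates the monomial. No term of $L$ creates a new active bond.
\end{lemm}

\begin{proof}
For a function $\varphi$ of two sites, $I\varphi$ is supported by $\DD$ and depends only on the restriction of $\varphi$ to $\DD$. The two-letter monomials which do not vanish on $\DD$ are $YR$, $cR$, $Yg$ and $cg$, and they form a basis of the functions supported by $\DD$. The only inactive one is $YR$, and $I(YR)=0$. This proves the first assertion.

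None of these four monomials begins with $g$ or ends with $c$. Hence $I$ does not change the status of the two adjacent bonds. Finally, by \eqref{e:L0}, $L_0$ creates no new letter $c$ or $g$.
\end{proof}

\subsection{The diagonal blocks}

Call a monomial \emph{connected} if all its internal bonds are active, its first letter is not $g$, and its last letter is not $c$. In such a monomial, every letter other than $c$ is followed by $g$, unless it is the last one. The connected monomials with $k+1$ letters are therefore
\[
c^jRg^{k-j},\quad c^jYg^{k-j}\quad(0\leq j\leq k),\qquad c^jg^{k+1-j}\quad(1\leq j\leq k),
\]
where powers denote repetitions.

\begin{lemm}\label{l:block}
Modulo monomials with fewer active bonds, $-L$ acts on the span of the connected monomials with $k+1$ letters as a matrix similar to $M_k$.
\end{lemm}

\begin{proof}
For $k=0$ the monomials are $R$ and $Y$, and \eqref{e:L0} gives the eigenvalues $0$ and $v$.

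Let $k\geq1$. Identify $U$ with the functions of two sites supported by $\DD$, modulo $YR$. Then $\sigma=cR$ and $\tau=Yg$. We identify the span of the connected monomials with $E_k$ by setting
\[
\sigma_0=Rg^k,\qquad \varphi_j=c^{j-1}\varphi\,g^{k-j},\qquad \tau_{k+1}=c^kY.
\]
In particular, $\sigma_j=c^jRg^{k-j}$ and $\tau_{j+1}=c^jYg^{k-j}$ for $0\leq j\leq k$.

Consider $\varphi_j$. Each of its first $j-1$ letters $c$ is followed by $c$ or $Y$. Hence the influence vanishes on the bond to the right of this letter, and replacing the letter by $Y$ makes this bond inactive. By \eqref{e:L0}, each such letter contributes $\alpha\varphi_j$ to $-L\varphi_j$. Likewise, each of the last $k-j$ letters contributes $\beta\varphi_j$. This accounts for $\delta_j$.

On the two remaining sites, \eqref{e:one} shows that the two copies of $L_0$ and the copy of $I$ send $\varphi$ to
\[
K\varphi-v\varphi+\Big(\sum_yv_y\varphi(\cdot\,y)\Big)\otimes Y+R\otimes\Big(\sum_xv_x\varphi(x\,\cdot)\Big).
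\]
Modulo the inactive monomials $YY$ and $RR$, the last two terms are $\ell(\varphi)\,cY$ and $\ell'(\varphi)\,Rg$. This gives the formula for $M_k\varphi_j$.

The influence annihilates $Rg^k$ and $c^kY$, and the two other formulas of definition~\ref{d:M} follow from \eqref{e:L0}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:spec}]
Group the monomials according to their set $B$ of active bonds. By lemma~\ref{l:tri}, $L$ is block triangular for the inclusion order.

Cutting the bonds outside $B$ splits the sites into intervals, say with $k_1+1,\dots,k_p+1$ sites. The monomials with active set $B$ are exactly the concatenations of connected monomials on these intervals. Each nonzero term of $L$ acts inside one interval, by lemma~\ref{l:tri}. By lemma~\ref{l:block}, the diagonal block of $-L$ indexed by $B$ is thus similar to
\[
\sum_{i=1}^p\mathrm{Id}\otimes\dots\otimes M_{k_i}\otimes\dots\otimes\mathrm{Id}.
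\]
Its eigenvalues are the sums in the statement.

On a circle, the same argument covers every $B$ except the set of all bonds. If all bonds are active and some letter is not $c$, then the next letter is $g$, and so are all the following ones. The last block therefore has the basis $c^N$, $g^N$. The influence annihilates both monomials, and by \eqref{e:L0} the block is diagonal with entries $N\alpha$ and $N\beta$.
\end{proof}

\section{Relaxation rates in JC+CpG models}\label{s:JC}

We prove corollary~\ref{c:JC}. The case $k=0$ is clear, so let $k\geq1$. Here $a=b=2$, $\alpha=\beta=v=4$ and $v+\delta_j=4k$. With $\chi=\chi^{CG}$, we have in $U$
\[
K\sigma=-2\sigma-r\chi,\qquad K\tau=-2\tau-r\chi,\qquad K\chi=\sigma+\tau-(4+2r)\chi.
\]
The pair $(\ell,\ell')$ takes the values $(2,0)$, $(0,2)$ and $(1,1)$ at $\sigma$, $\tau$ and $\chi$. With the convention $\chi_0=\chi_{k+1}=0$, we get, for $0\leq j\leq k$,
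\[
M_k\sigma_j=(4k+2)\sigma_j-2\tau_{j+1}+r\chi_j,\qquad
M_k\tau_{j+1}=(4k+2)\tau_{j+1}-2\sigma_j+r\chi_{j+1}.
\]
Set $h_j=\sigma_j+\tau_{j+1}$. Then
\begin{align*}
M_kh_j&=4k\,h_j+r(\chi_j+\chi_{j+1})&&(0\leq j\leq k),\\
M_k\chi_j&=(4k+4+2r)\chi_j-h_{j-1}-h_j&&(1\leq j\leq k).
\end{align*}
The vectors $h_j$ and $\chi_j$ thus span an invariant subspace. In the quotient, which has dimension $k+1$, one has $\tau_{j+1}=-\sigma_j$, so $M_k$ acts there as the scalar $4k+4$.

Let $S$ be the $(k+1)\times k$ matrix of the map $\chi_j\mapsto h_{j-1}+h_j$, and write the spectral variable as $4k+z$. By the Schur complement formula, the characteristic polynomial of $M_k$ on the invariant subspace is
\[
z\,\det\big(z(z-4-2r)\mathrm{Id}+r\,{}^tS S\big).
\]
The matrix ${}^tSS$ is tridiagonal, with $2$ on the diagonal and $1$ next to it. Its eigenvalues are $2+2\cos(j\pi/(k+1))$ for $1\leq j\leq k$. Solving the $k$ quadratic equations in $z$ concludes the proof.

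\section{Lower bounds for the relaxation rates}\label{s:low}

The rates of the influence are unbounded, so our estimates must not involve them. We use Gershgorin's argument with a spanning family in place of a basis.

\begin{lemm}\label{l:G}
Let $M$ be an operator on a real vector space spanned by a finite family $\mathcal E$, and let $V$ be a positive function on $\mathcal E$. Suppose that, for each $e\in\mathcal E$, there are real coefficients such that
\[
Me=d(e)e-\sum_{e'\in\mathcal E}q(e,e')e',\qquad d(e)-\sum_{e'\in\mathcal E}|q(e,e')|\frac{V(e')}{V(e)}\geq\lambda.
\]
Then every eigenvalue of $M$ has real part at least $\lambda$.
\end{lemm}

\begin{proof}
Let $\psi$ be a nonzero complex linear form with $\psi\circ M=z\psi$. Choose $e$ which maximizes $|\psi(e)|/V(e)$. Then $\psi(e)\neq0$, and applying $\psi$ to the formula for $Me$ gives $|d(e)-z|\leq\sum_{e'}|q(e,e')|V(e')/V(e)$.
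\end{proof}

\begin{prop}\label{p:low}
Let $k\geq1$ and $s_0,\dots,s_k>0$. For every influence, $\gamma_k$ is at least the smallest of the following numbers, where $1\leq j\leq k$ and $xy\in\DD$:
\begin{gather}
b+k\beta-as_0,\qquad a+k\alpha-b/s_k,\label{e:ends}\\
\delta_j+b+\alpha-as_j,\qquad \delta_j+a+\beta-b/s_{j-1},\label{e:sides}\\
\delta_j+v+w_{x^*}+w_{y^*}-v_ys_j-v_x/s_{j-1}.\label{e:corners}
\end{gather}
\end{prop}

\begin{proof}
Call \emph{arc} a nonempty, proper, connected subset of the cycle $\DD$. Complementary sets have opposite indicators in $U$. Up to sign, the indicators of arcs are therefore $\sigma$, $\tau$ and the four $\chi^{xy}$.

Let $\mathcal E$ consist of $\sigma_0$, $\tau_{k+1}$ and the copies of these six vectors in each $U_j$. Give all the vectors with index $j$ the same weight $V_j$, where $V_{j+1}=s_jV_j$. The vectors $\sigma_0$ and $\tau_{k+1}$ yield the numbers \eqref{e:ends} in lemma~\ref{l:G}.

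A move $z\to z'$ of the influence adds $r(z,z')(\varphi\circ\Theta-\varphi)$ to $K\varphi$, where $\Theta$ sends $z$ to $z'$ and fixes the other points. If $\Gamma$ is an arc, $\Theta^{-1}(\Gamma)$ is $\Gamma$ itself, or $\Gamma$ minus an endpoint, or $\Gamma$ plus an adjacent point. It is thus an arc, or empty, or all of $\DD$. For $e\in\mathcal E\cap U_j$, the move therefore adds $r(z,z')$ to $d(e)$, and at most $r(z,z')$ to the weighted sum in lemma~\ref{l:G}. Hence the influence can be ignored.

Without influence, $K\sigma=-w_Y\sigma$ and $K\tau=-w_R\tau$, while $(\ell,\ell')$ equals $(a,0)$ at $\sigma$ and $(0,b)$ at $\tau$. This yields \eqref{e:sides}. Still without influence,
\begin{equation}\label{e:corner}
K\chi^{xy}=w_x\1_{\{xy,x^*y\}}+w_y\1_{\{xy,xy^*\}}-(w_Y+w_R)\chi^{xy}.
\end{equation}
The two indicators are $\pm\tau$ and $\pm\sigma$. Since $|\ell(\chi^{xy})|=v_y$ and $|\ell'(\chi^{xy})|=v_x$, this yields \eqref{e:corners}.
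\end{proof}

\begin{proof}[Proof of theorem~\ref{t:di}]
All the numbers \eqref{e:sides} and \eqref{e:corners} are at least
\begin{equation}\label{e:crude}
\delta_j+v-as_j-b/s_{j-1}.
\end{equation}
Take $s_j=b/a$ for every $j$. Then \eqref{e:crude} equals $\delta_j$, and the numbers \eqref{e:ends} are $k\beta$ and $k\alpha$. Hence
\begin{equation}\label{e:long}
\gamma_k\geq(k-1)\min(\alpha,\beta).
\end{equation}
In particular, $\gamma_k\geq\gind$ for $k\geq2$. This proves the last two assertions.

Assume now that $w_Y\geq b/2$ and $w_R\geq a/2$, that is, $\alpha\geq a+b/2$ and $\beta\geq b+a/2$. Then \eqref{e:long} gives $\gamma_k\geq v$ for $k\geq3$. For $k=2$, take
\[
s_0=2b/a,\qquad s_1=b/a,\qquad s_2=b/(2a).
\]
The numbers \eqref{e:ends} are $2\beta-b$ and $2\alpha-a$, and the numbers \eqref{e:crude} are $\beta+a/2$ and $\alpha+b/2$. All four are at least $v$, so $\gamma_2\geq v$.
\end{proof}

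\section{The slowest influence}\label{s:slow}

This section is the proof of theorem~\ref{t:slow}.

\subsection{Lower bound}

Set $\lambda=\gmin$, and apply proposition~\ref{p:low} with $k=1$ and
\[
s_0=\frac{b+\beta-\lambda}{a},\qquad s_1=\frac{b}{a+\alpha-\lambda}.
\]
Here $\delta_1=0$. The numbers \eqref{e:ends} equal $\lambda$. Since $\lambda\leq\min(\alpha,\beta)$, we have $as_1\leq b$ and $b/s_0\leq a$, so the numbers \eqref{e:sides} are at least $\alpha$ and $\beta$ respectively. The numbers \eqref{e:corners} are $\lambda+F_{xy}(\lambda)$, and $F_{xy}(\lambda)\geq0$. Thus $\gamma_1\geq\gmin$. Together with \eqref{e:long}, this gives $\gamma\geq\gmin$.

\subsection{Extremal influences}

Without influence, $\gamma=\gind$. It remains to approach each $\lambda_{xy}$. Give the same rate $r$ to the two moves
\[
xy^*\to x^*y^*,\qquad x^*y\to x^*y^*,
\]
and rate zero to the other six. Use the basis $\sigma_0$, $\chi_1^{xy}$, $\tau_2$, $\chi_1^{xy^*}$, $\chi_1^{x^*y}$ of $E_1$. The influence adds $r$ to the last two diagonal entries of $M_1$ and changes nothing else.

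Modulo the last two basis vectors, both indicators in \eqref{e:corner} equal $\chi^{xy}$. After changing the signs of $\sigma_0$ and $\tau_2$ if needed, the upper left $3\times3$ block of $M_1$ is therefore
\[
\begin{pmatrix}
b+\beta&-v_x&0\\
-a&v+w_{x^*}+w_{y^*}&-b\\
0&-v_y&a+\alpha
\end{pmatrix}.
\]
It follows that
\[
\lim_{r\to\infty}r^{-2}\det(M_1-\lambda)=(a+\alpha-\lambda)(b+\beta-\lambda)F_{xy}(\lambda).
\]
The limit changes sign at $\lambda_{xy}$. Hence $M_1$ has a real eigenvalue which converges to $\lambda_{xy}$, and the infimum of $\gamma$ is $\gmin$.

\subsection{The factor two}

Let $h=\gind/2$. Since $\alpha-h\geq h$, $\beta-h\geq h$, $v_y<a$ and $v_x<b$,
\[
F_{xy}(h)>v-h-\frac{ab}{a+h}-\frac{ab}{b+h}=h\Big(\frac b{a+h}+\frac a{b+h}-1\Big).
\]
By the Cauchy-Schwarz inequality, and because $2ab\leq v^2/2$ and $h\leq v/2$,
\[
\frac b{a+h}+\frac a{b+h}\geq\frac{v^2}{2ab+vh}\geq1.
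\]
Thus $\lambda_{xy}>h$ for every $xy$, and $\gmin>\gind/2$.

For optimality, take the F81 model with $v_C=v_G=\varepsilon$ and $v_A=v_T=1-\varepsilon$. Then $a=b=1$, $\alpha=\beta=\gind=2$, and
\[
F_{TA}(\lambda)=2+2\varepsilon-\lambda-\frac{2(1-\varepsilon)}{3-\lambda}.
\]
Hence $\lambda_{TA}=1+2\varepsilon$, which tends to $\gind/2$ as $\varepsilon\to0$. This proves (i).

\subsection{CpG influences}

Let $r_1=r(CG,TG)$, $r_2=r(CG,CA)$ and $\mu=\min(\alpha,\beta)$. By \eqref{e:long}, it suffices to show that $\gamma_1\geq\mu$. By continuity, we may assume that $r_1,r_2>0$.

Give $\DD$ the product order defined by $T<C$ and $G<A$, and let
\[
\mathcal C=\{-s\sigma_0+\varphi_1+s'\tau_2:\ s,s'\geq0,\ \varphi\text{ nondecreasing}\}.
\]
This is a closed convex cone which contains no line. The operator $K$ is a nonnegative combination of operators $\varphi\mapsto\varphi\circ\Theta-\varphi$. Each map $\Theta$ either sets one letter to a fixed value, or only moves $CG$, to the bottom $TG$ or to the top $CA$. All these maps preserve the order. Also, $\ell\geq0$ and $\ell'\leq0$ on nondecreasing functions. Hence $s\,\mathrm{Id}-M_1$ preserves $\mathcal C$ for large $s$, and so does $\ee^{-tM_1}$ for $t\geq0$.

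Definition~\ref{d:M} gives
\[
M_1(\sigma_1+\tau_2)=\alpha(\sigma_1+\tau_2)+r_1\chi_1^{CG},\qquad
M_1(\sigma_0+\tau_1)=\beta(\sigma_0+\tau_1)+r_2\chi_1^{CG}.
\]
The vector $f=r_2(\sigma_1+\tau_2)-r_1(\sigma_0+\tau_1)$ is interior to $\mathcal C$, and these formulas show that $M_1f-\mu f\in\mathcal C$. Therefore
\[
f-\ee^{t(\mu-M_1)}f=\int_0^t\ee^{s(\mu-M_1)}(M_1f-\mu f)\,ds\in\mathcal C.
\]
It follows that $\ee^{t(\mu-M_1)}$ preserves $(f-\mathcal C)\cap(\mathcal C-f)$, which is a bounded neighbourhood of $0$. This semigroup is thus bounded, and $\gamma_1\geq\mu$. This proves (ii).

\section{Saturation times}\label{s:sat}

We prove theorem~\ref{t:sat}. The first half uses an eigenfunction as a test statistic, as in Wilson \cite{W}. The second half uses the update support idea of Lubetzky and Sly \cite{LS}. Exact independence between disjoint bonds replaces their reversibility and logarithmic Sobolev arguments.

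By theorems~\ref{t:di} and~\ref{t:slow}, the infimum which defines $\gamma$ is attained and positive. By theorem~\ref{t:spec}, $0$ is a simple eigenvalue of $-L$ on $\FF_n$, and every other eigenvalue has real part at least $\gamma$. Hence, for every $\gamma'<\gamma$ and every function $f$ of finitely many sites,
\begin{equation}\label{e:local}
\|P_tf-\pi(f)\|_\infty=O(\ee^{-\gamma't}).
\end{equation}
Throughout, $t=\theta\log N$.

\subsection{Before the saturation time}

By theorem~\ref{t:spec}, there is a nonzero complex function $f$ of finitely many sites such that $P_tf=\ee^{-\lambda t}f$ and $\operatorname{Re}\lambda=\gamma$. Then $\pi(f)=0$ and $\pi(|f|^2)>0$. For two sequences $X'$ and $X''$, let
\[
H=\sum_i\overline{f_i(X')}\,f_i(X''),
\]
where $f_i$ runs over the translates of $f$ supported by $\{1,\dots,N\}$.

For independent sequences, $H$ is centered. For the pair in the definition of $D_N^m$, the mean of $H$ has modulus $(N-O(1))\,\ee^{-m\gamma t}\,\pi(|f|^2)$. In both cases, each term of $H$ is bounded and depends on the clocks in a bounded neighbourhood of $i$, by section~\ref{ss:prop}. The variance of $H$ is thus $O(N)$, uniformly in $t$. If $2m\gamma\theta<1$, the difference between the means is much larger than $\sqrt N$, and Chebyshev's inequality gives $D_N^m(t)\to1$.

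\subsection{After the saturation time}

Let $2m\gamma\theta>1$. Choose $0<\gamma'<\gamma$ and $\varepsilon>0$ such that $2m\gamma'(\theta-\varepsilon)>1$, and set $t'=(\theta-\varepsilon)\log N$.

If $m=1$, condition on $X(0)$ and set $\zeta_i=Z_i(t')$. The estimates below are uniform in $X(0)$. If $m=2$, do not condition, and set $\zeta_i=(Z_i^1(t'),Z_i^2(t'))$. Let $\zeta^*$ be the corresponding process for $m$ independent stationary sequences. For both $\zeta$ and $\zeta^*$, families of bonds with no site in common are independent.

On an interval of bonds of bounded length, the laws of $\zeta$ and $\zeta^*$ differ by $O(\ee^{-m\gamma't'})$. For $m=1$, this is \eqref{e:local}. For $m=2$, it follows from \eqref{e:local} and from
\[
\operatorname{cov}\big(f(X^1(t')),f'(X^2(t'))\big)=\operatorname{cov}_\pi(P_{t'}f,P_{t'}f').
\]
Since $\pi$ charges every word, the $\chi^2$ divergence between these laws is $O(\ee^{-2m\gamma't'})$, and so is their relative entropy.

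Let $\Delta$ be the set of bonds in $\{0,\dots,N\}$ which, on at least one of the $m$ branches, are not reset during $(t',t]$. It is independent of $\zeta$. Each bond belongs to $\Delta$ with probability $O(N^{-\varepsilon'})$, for some $\varepsilon'>0$, and these events are independent for disjoint bonds. Fix an integer $p>1/\varepsilon'$. The probability that $\Delta$ contains $2p$ consecutive bonds is $O(N^{1-p\varepsilon'})$, which tends to zero.

Condition on the clocks during $(t',t]$, and assume that $\Delta$ contains no such interval. The laws of $\zeta_\Delta$ and $\zeta^*_\Delta$ are products over the maximal intervals of $\Delta$. Their relative entropy is therefore
\[
O\big(N\ee^{-2m\gamma't'}\big)=O\big(N^{1-2m\gamma'(\theta-\varepsilon)}\big).
\]
By Pinsker's inequality, their total variation distance tends to zero, uniformly over such $\Delta$.

Finally, the $m$ sequences observed at time $t$ on sites $1$ to $N$ are a function of these clocks and of $\zeta_\Delta$. Replacing $\zeta_\Delta$ by $\zeta_\Delta^*$ in this function gives $m$ independent stationary sequences. Averaging over the clocks, and over $X(0)$ when $m=1$, shows that $D_N^m(t)\to0$.

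\appendix

\section{Some classical models}

\subsection{Kimura and Jukes-Cantor models}

Let $v_x=1$ and $w_x=\kappa$. Then
\[
F_{xy}(\lambda)=4+2\kappa-\lambda-\frac4{4+2\kappa-\lambda},
\]
so $\lambda_{xy}=2+2\kappa=\alpha$, and no influence delays saturation. If $\kappa\geq1$, then $\gamma=4$ for every choice of the eight YpR rates. The constancy of the slowest rate in \cite{F} thus extends to all words and all influences.

\subsection{Tamura models}

Let $v_C=v_G=\varepsilon\leq1/2$, $v_A=v_T=1-\varepsilon$, and $w_x=\kappa v_x$ with $\kappa\geq1$. Then $\gind=2$, and the smallest of the four numbers $F_{xy}(2)$ is
\[
F_{TA}(2)=2\kappa\varepsilon-2(1-\varepsilon)/\kappa.
\]
Hence some influence delays saturation if and only if $\kappa^2<(1-\varepsilon)/\varepsilon$.

When $\kappa=1$, the delay can be checked by hand. Give rate $r$ to $CA\to CG$ and $TG\to CG$, and set
\[
f=\1\{X_1=T\}+\1\{X_2=A\},\qquad h=\1\{X_1X_2\in\{TG,CA\}\}.
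\]
Modulo the invariant space of functions of the types,
\[
-Lf=2f+rh,\qquad -Lh=(1-2\varepsilon)f+(4+r)h.
\]
Thus $-L$ has the eigenvalue
\[
3+r/2-\sqrt{(1+r/2)^2+r(1-2\varepsilon)}.
\]
If $\varepsilon<1/2$, it is smaller than $2$ for every $r>0$, and it tends to $\gmin=1+2\varepsilon$ as $r\to\infty$.

\end{document}
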